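# Tight Bounds on What a Derivative Term Can Gain in Federated Learning with Small Local Steps

Claude

*Autonomous unpublished manuscript*

**Abstract:** FedDA adds a filtered gradient difference to the server update of an adaptive federated method. Its guarantee bounds the squared gradient norm, averaged over all $T$ broadcast models, by $O(1/\sqrt{nHT})$ for $n$ clients and $H$ local steps. This rate is also available without the derivative term. We determine how far it can be improved for $L$-smooth, $\rho$-weakly convex objectives with bounded stochastic gradients, initial gap $\Delta$ and per-round variance $\sigma^2$. With explicit gain schedules, restarts and a small local learning rate, FedDA attains

$$\min\Big\{L\Delta,\ \frac{L\Delta}{T}+(L\Delta)^{1/3}\Big(\frac{\sigma^2}{T}\Big)^{2/3}+(L\rho)^{1/4}\Big(\frac{\Delta\sigma^2}{T}\Big)^{1/2}\Big\}$$

up to an absolute constant. We prove a matching lower bound for every randomized server rule with local learning rates at most $1/(8HL)$. It holds in high dimension, under full participation or with a very large client population, provided the gradient bound is at least twice $\sqrt{L\Delta}$ and twice the noise levels. For convex objectives, the optimal exponent is therefore $2/3$. In the limit of vanishing local learning rate, constant gains cannot improve on the exponent $1/2$, and neither can a broad class of monotone momentum schedules without the derivative term.

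**Keywords:** federated learning; derivative term; lower bound; gradient norm; weak convexity

**MSC:** 68T07; 90C15; 90C60

## 1. Introduction

In federated learning, a server repeatedly broadcasts a model, and clients return the change produced by a few stochastic gradient steps on their own data [1]. The server may treat the average change as a gradient and process it with momentum or adaptive learning rates [2,3].

Gao et al. [4], following the PID optimizer of [5], added a derivative term to this update. Their method, FedDA, is analyzed through the criterion

$$R_T=\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(x_t)\|^2, \tag{1}$$

where $x_t$ is the model broadcast in round $t$. They report $R_T=O(1/\sqrt{nHT})$ under full participation and $O(1/\sqrt{mT})$ with $m$ clients per round. The derivative gain enters their bounds only as an additional error, which leaves open whether it can improve the rate.

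Criterion (1) charges for every model that the clients receive. A server therefore pays for the models it uses to explore, and the complexity of returning one good point does not determine the best value of $R_T$. We find this value across the whole range from convex to general smooth objectives. The contributions are as follows.

- We schedule the gains of FedDA and prove the upper bound in the abstract, with no logarithmic factors. Under full participation, the noise term for convex objectives improves from $(nHT)^{-1/2}$ to $(nHT)^{-2/3}$.
- We prove a matching high-dimensional lower bound for all server rules with small local steps, under the conditions of Theorem 2. The hard problems have bounded stochastic gradients, as assumed in [4], and their noise is additive.
- For the linear recursion obtained as the local learning rate vanishes, we show that the improvement is lost with constant gains. It is also lost without the derivative term, within a class of monotone schedules.

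Section 2 reviews related work, and Section 3 gives the model and the algorithm. Section 4 states the results, Section 5 proves them, and Section 6 concludes.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and $f^*=\inf f$. The symbols $O$, $\Omega$ and $\Theta$ hide absolute constants in all theorems and proofs. Squares, roots, maxima and quotients of vectors are coordinate-wise.

## 2. Related Work

Criterion (1) is standard in non-convex stochastic optimization [6] and is a fixed-objective form of local regret [7]. Stochastic gradient descent (SGD) attains $O(L\Delta/T+\sqrt{L\Delta\sigma^2/T})$ [6]. Arjevani et al. [8] proved this optimal for general smooth functions, using location-dependent noise of bounded variance. Drori and Shamir [9] showed that the iterates of SGD with usual step sizes do no better even on convex quadratics.

When only one output point is judged, recursive regularization is faster [10]. For convex functions, Foster et al. [11] reach expected gradient norm $\varepsilon$ with about $\sqrt{L\Delta}/\varepsilon+\sigma^2/\varepsilon^2$ queries, up to logarithms. These results do not determine the optimal value of (1) when $\rho\ll L$.

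Our upper bound starts from the combination of convexity inequalities used for the deterministic method OGM-G of Kim and Fessler [12]; see [13] for a momentum form. The damping effect of gradient differences is known from [14], and acceleration under multiplicative noise from [15]. Trade-offs between speed and noise for constant gains are studied in [16]. Here the schedule must control additive noise and negative curvature along the entire trajectory.

Our hard function is a chain in the style of Carmon et al. [17], hidden by a random rotation as in [8]. Orthogonal noise directions also appear in [9], and bounding the growth of overlap with a hidden direction is used in [18]. The new step is an inequality that bounds progress along the chain by the accumulated squared gradient norm.

## 3. Problem Formulation and Algorithm Design

The goal is to minimize $f=\frac1n\sum_{i=1}^nf_i$ on $\mathbb R^d$, starting from $x_1=0$. In round $t$, a set $S_t$ of $m$ distinct clients is drawn uniformly, independently of the past. Each selected client makes $H$ stochastic gradient steps from $x_t$ with learning rate $\eta_l$ and returns its displacement $\Gamma_{i,t}$.

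A **server rule** is any measurable, possibly randomized, way of choosing $x_t$ and $\eta_l\in(0,1/(8HL)]$ from all earlier replies and the identities of their senders. It may know all problem constants and use unlimited memory. This range of $\eta_l$ is that of the drift lemma in [2], on which the analysis in [4] relies.

Our algorithm runs in stages. Fix integers $2\le N\le p$ and put

$$q=Np,\qquad \kappa=\frac1{200},\qquad w=\frac{\kappa q}{L},\qquad C=\kappa wq,\qquad u_k=k(k+1).$$

For $p\le k\le q$, define

$$C_k=C\Big(2-\frac kq+\sqrt{\frac pk}\Big),\qquad \lambda_k=\frac{2C_k}{(k+2)u_k},\qquad \gamma_k=\frac w{u_k}, \tag{2}$$

$$\eta_k=\frac{\epsilon\lambda_k}{\eta_lH},\qquad \nu_k=\frac{\epsilon(k-1)\gamma_k}{3\eta_lH}.$$

Within a stage, the momentum gain $\eta_k$ decays like $k^{-3}$ and the derivative gain $\nu_k$ like $k^{-1}$.

**Algorithm 1** Scheduled FedDA

**Input:** $p,N,\eta_l$, $\beta_2\in[0,1)$, $\epsilon>0$, and $x=\mathbf v=\hat{\mathbf v}=0$.

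Repeat stages until $T$ rounds have been run. At the start of each stage, set $\mathbf m=\mathbf d=\hat\Gamma_p=0$. Then, for $k=p+1,\dots,q$:

1. Run one round from $x$, and let $\Gamma_k$ be the average reply.
2. $\mathbf m\leftarrow\frac{k-1}{k+1}\mathbf m+\frac2{k+1}\Gamma_k$.
3. $\mathbf v\leftarrow\beta_2\mathbf v+(1-\beta_2)\Gamma_k^2$, $\ \hat{\mathbf v}\leftarrow\max\{\hat{\mathbf v},\mathbf v\}$, and $\hat\Gamma_k=\Gamma_k/(\sqrt{\hat{\mathbf v}}+\epsilon)$.
4. $\mathbf d\leftarrow\frac{k-2}{k+1}\mathbf d+\frac3{k+1}(\hat\Gamma_k-\hat\Gamma_{k-1})$.
5. $x\leftarrow x+\eta_k\mathbf m/(\sqrt{\hat{\mathbf v}}+\epsilon)+\nu_k\mathbf d$.

This is the update of [4], with its constant gains and averaging factors replaced by restarted schedules. As $\eta_l\to0$, client drift and normalization vanish (Lemma 1). Each stage then follows the linear recursion

$$\begin{aligned}\tilde g_k&=\nabla f(x_k)+\xi_k,\qquad \mathbf a_k=(1-\alpha_k)\mathbf a_{k-1}+\alpha_k\tilde g_k,\\ x_{k+1}&=x_k-\lambda_k\mathbf a_k-\gamma_k(\tilde g_k-\mathbf a_k).\end{aligned} \tag{3}$$

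Here $\alpha_k=2/(k+1)$, the buffer $\mathbf a$ starts at zero, and $\xi_k$ is mean-zero noise. The last term in (3) is the derivative term.

## 4. Main Theoretical Results

The first three assumptions are those of [4].

**Assumption 1.** (Smoothness) Each $\nabla f_i$ is $L$-Lipschitz.

**Assumption 2.** (Unbiased and bounded gradient) The stochastic gradients use independent samples, are unbiased, and have norm at most $B$.

**Assumption 3.** (Bounded variance) Each stochastic gradient has variance at most $\delta_l^2$, and $\frac1n\sum_i\|\nabla f_i(x)-\nabla f(x)\|^2\le\delta_g^2$ for all $x$.

**Assumption 4.** (Gap and curvature) We have $f(0)-f^*\le\Delta$ with $\Delta>0$, and $f+\frac\rho2\|\cdot\|^2$ is convex for some $\rho\in[0,L]$.

The curvature condition is automatic for $\rho=L$, which is the setting of [4]. Define

$$\sigma^2=\frac{\delta_l^2}{mH}+\frac{n-m}{m(n-1)}\delta_g^2,$$

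with the second term read as zero when $m=n$, and

$$\Psi(s)=\min\Big\{L\Delta,\ \frac{L\Delta}T+(L\Delta)^{1/3}\Big(\frac sT\Big)^{2/3}+(L\rho)^{1/4}\Big(\frac{\Delta s}T\Big)^{1/2}\Big\}. \tag{4}$$

**Theorem 1.** (Upper Bound) *Let Assumptions 1–4 hold, let $1\le m\le n$, and write $\Psi=\Psi(\sigma^2)$. If $\Psi<L\Delta$, run Algorithm 1 with*

$$p=\max\{2,\lceil\sigma^2/\Psi\rceil\},\qquad N=\max\big\{2,\lfloor\min\{p,\,T/p,\,\sqrt{L/\rho}\}\rfloor\big\},$$

$$0<\eta_l\le\min\Big\{\frac1{8HL},\ \frac{\sqrt{L\Delta}}{THB(L+B/\epsilon)}\Big\},$$

*where $L/0=\infty$. If $\Psi=L\Delta$, set both gains to zero. Then $R_T=O(\Psi)$ in every dimension.*

**Theorem 2.** (Lower Bound) *Fix all parameters, with $B\ge2\max\{\sqrt{L\Delta},\delta_l,\delta_g\}$. In sufficiently high dimension, every server rule has a problem satisfying Assumptions 1–4 on which*

$$R_T=\Omega\big(\Psi(\delta_l^2/(mH))\big).$$

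*If $m=n$ or $n\ge2(mT)^2$, there is such a problem with $R_T=\Omega(\Psi(\sigma^2))$.*

**Corollary 1.** *Under full participation and the condition on $B$ in Theorem 2, the best dimension-free guarantee over all server rules is $\Theta(\Psi(\delta_l^2/(nH)))$.*

**Remark 1.** For $\rho=L$, the rate $1/\sqrt{nHT}$ cannot be improved under the assumptions of [4], even with additive bounded noise. For smaller $\rho$, the coefficient of $T^{-1/2}$ improves by the factor $(\rho/L)^{1/4}$, and by no more.

**Remark 2.** In the setting of Corollary 1, let $\varepsilon^2$ be below a sufficiently small constant multiple of $L\Delta$. The number of rounds needed for $R_T\le\varepsilon^2$ is

$$\Theta\Big(\frac{L\Delta}{\varepsilon^2}+\frac{\sigma^2}{\varepsilon^2}\Big[\frac{\sqrt{L\Delta}}{\varepsilon}+\frac{\sqrt{L\rho}\,\Delta}{\varepsilon^2}\Big]\Big).$$

For convex functions, the costs $\sigma^2/\varepsilon^2$ and $\sqrt{L\Delta}/\varepsilon$ add when one output is judged [11]. They multiply when the whole trajectory is judged.

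The last theorem concerns the linear recursion and does not impose Assumption 2.

**Theorem 3.** (Constant Gains or No Derivative Term) *Let $\sigma>0$. Consider either of the following recursions, with deterministic coefficients that may depend on $T,L,\Delta,\sigma$.*

*(i) $x_{t+1}=x_t-\sum_{s\le t}b_{t-s}\tilde g_s$ for a real sequence $(b_j)$. This includes the linear recursion of FedDA with any constant parameters.*

*(ii) Recursion (3), indexed by $t\ge1$, with $\gamma_t=0$. Here $\lambda_t>0$ is non-increasing, $1/\alpha_t\ge1$ is affine in $t$ with slope in $[0,1]$, and $L\lambda_1\alpha_1\le1$.*

*Then there are an $L$-smooth convex $f:\mathbb R\to\mathbb R$ with $f(0)-f^*\le\Delta$ and independent mean-zero noise with $|\xi_t|\le\sigma$ such that*

$$R_T=\Omega\big(\min\{L\Delta,\sqrt{L\Delta\sigma^2/T}\}\big).$$

**Remark 3.** Take $\rho=0$, $p=\lceil T^{2/3}\rceil+2$ and $N=\lceil T/p\rceil+1$. One stage of (3) then covers all $T$ rounds and meets every condition in (ii) except $\gamma_t=0$. Lemma 2, which does not use Assumption 2, gives $R_T=O((L\Delta+\sigma^2)T^{-2/3})$. Within this class, the derivative term thus changes the exponent.

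## 5. Performance Analysis

Lemmas 1 and 2 give the upper bound, Lemmas 3 and 4 give the lower bound, and Lemma 5 treats momentum alone. In the first two lemmas, iterates are indexed by the stage clock, and unmarked sums run over $p<k\le q$.

**Lemma 1.** *Under Assumptions 1–3, each stage of Algorithm 1 satisfies (3) with an additional term $-\gamma_ke_k$ in the update of $x$. The $\xi_k$ are martingale differences with $\mathbb E\|\xi_k\|^2\le\sigma^2$, and*

$$\|e_k\|\le2N\omega,\qquad \omega=\eta_lHB(L+B/\epsilon).$$

**Proof of Lemma 1.** Let $x_i^h$ and $g_i^h$ be the local iterates and stochastic gradients of the round, and $S$ its client set. Put $G_k=-\Gamma_k/(\eta_lH)$ and

$$\xi_k=\frac1m\sum_{i\in S}\big(\nabla f_i(x_k)-\nabla f(x_k)\big)+\frac1{mH}\sum_{i\in S}\sum_{h=0}^{H-1}\big(g_i^h-\nabla f_i(x_i^h)\big).$$

The two parts have conditional mean zero and are uncorrelated. The variance formula for sampling without replacement gives $\mathbb E\|\xi_k\|^2\le\sigma^2$. Also $\|G_k\|\le B$ and $\|G_k-\tilde g_k\|\le L\eta_lHB$.

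The matrix $P_k=\operatorname{diag}(\epsilon/(\sqrt{\hat{\mathbf v}_k}+\epsilon))$ satisfies $\|I-P_k\|\le\eta_lHB/\epsilon$. Hence $\|P_kG_j-\tilde g_j\|\le\omega$ for all $j,k$.

For a sequence $y$, write $\mathsf A[y]_k=u_k^{-1}\sum_{j=p+1}^k2j\,y_j$. Its weights sum to at most one, and $\mathbf m_k=\mathsf A[\Gamma]_k$ and $\mathbf a_k=\mathsf A[\tilde g]_k$. The sequences $\frac{k-1}3\mathbf d_k$ and $\hat\Gamma_k-\mathsf A[\hat\Gamma]_k$ both vanish at $k=p$ and obey

$$y_k=\tfrac{k-1}{k+1}\big(y_{k-1}+\hat\Gamma_k-\hat\Gamma_{k-1}\big).$$

They are therefore equal, so

$$x_k-x_{k+1}=\lambda_kP_k\mathsf A[G]_k+\gamma_k\big(P_kG_k-\mathsf A[PG]_k\big).$$

This differs from the step in (3) by at most $(\lambda_k+2\gamma_k)\omega$. Finally, $\lambda_k/\gamma_k\le6\kappa N$ and $N\ge2$. ∎

**Lemma 2.** *Let $f$ be $L$-smooth with $f+\frac\rho2\|\cdot\|^2$ convex, where $\rho N^2\le4L$. Run one stage of (3) with the gains (2), from a square-integrable point. Let the $\xi_k$ be martingale differences with $\mathbb E\|\xi_k\|^2\le\sigma^2$, and allow additional terms $-\gamma_ke_k$ with $e_k$ adapted and $\|e_k\|\le\bar e$. Then*

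$$\sum\mathbb E\|\nabla f(x_k)\|^2\le\frac{16u_p}{\kappa w}\,\mathbb E[f(x_{p+1})-f(x_{q+1})]+O\big(q(\sigma^2/p+\bar e^2)\big).$$

**Proof of Lemma 2.** Write $g_k=\nabla f(x_k)$ and

$$M_k=\mathsf A[g]_k,\quad Z_k=\mathsf A[\xi]_k,\quad D_k=g_k-M_k,\quad h_k=g_{k+1}-g_k,\quad D_k^+=D_k+h_k.$$

Define $M_{q+1}$ by the same formula. Then $M_{k+1}-M_k=\alpha_{k+1}D_k^+$ and $\mathbb E\|Z_k\|^2\le\alpha_k\sigma^2$. The step is

$$s_k:=x_k-x_{k+1}=\lambda_k(M_k+Z_k)+\gamma_k(D_k+\xi_k+e_k-Z_k). \tag{5}$$

With $c_k=C_{k-1}-C_k$, definition (2) and $q\le p^2$ give

$$C\le C_k\le3C,\qquad \frac Cq+\frac{C\sqrt p}{2k^{3/2}}\le c_k\le\frac{2C}k,\qquad \frac C{p^2}\le\kappa w,\qquad w\le\frac{u_k}{8L}. \tag{6}$$

Introduce

$$\mathcal M=\sum c_k\mathbb E\|M_k\|^2,\qquad \mathcal D=w\sum\mathbb E\|D_k\|^2,\qquad \mathcal D^+=w\sum\mathbb E\|D_k^+\|^2,$$

$$\mathcal H=\frac1L\sum u_k\mathbb E\|h_k\|^2,\qquad \mathcal N=wq\Big(\frac{\sigma^2}p+\bar e^2\Big).$$

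The function $f+\frac\rho2\|\cdot\|^2$ is convex and $2L$-smooth. The standard inequalities for such functions, with $\|a+b\|^2\ge\frac12\|a\|^2-\|b\|^2$, give

$$f(x_k)-f(x_{k+1})\ge\langle g_{k+1},s_k\rangle+\frac{\|h_k\|^2}{8L}-\rho\|s_k\|^2,$$

$$f(x_{q+1})-f(x_k)\ge\langle g_k,x_{q+1}-x_k\rangle-\frac\rho2\|x_{q+1}-x_k\|^2.$$

Multiply these by $u_k$ and $2k=u_k-u_{k-1}$, respectively, and sum. The function values telescope, and $\sum2k\langle g_k,x_{q+1}-x_k\rangle=-\sum u_k\langle M_k,s_k\rangle$. Substituting (5) yields

$$u_p\mathbb E[f(x_{p+1})-f(x_{q+1})]\ge A_1+A_2+A_3+\mathcal H/8-A_4, \tag{7}$$

where

$$A_1=\sum C_k\mathbb E\langle M_{k+1}-M_k,M_k\rangle,\qquad A_2=\sum C_k\mathbb E\langle M_{k+1}-M_k,Z_k\rangle,$$

$$A_3=w\sum\mathbb E\langle D_k^+,D_k+\xi_k+e_k-Z_k\rangle,\qquad A_4=\rho\sum\mathbb E\big[u_k\|s_k\|^2+k\|x_{q+1}-x_k\|^2\big].$$

*The term $A_1$.* Use $2\langle a-b,b\rangle=\|a\|^2-\|b\|^2-\|a-b\|^2$ and sum by parts:

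$$A_1=\frac{C_q}2\mathbb E\|M_{q+1}\|^2+\frac{\mathcal M}2-\frac{C_p}2\mathbb E\|M_{p+1}\|^2-\frac12\sum C_k\alpha_{k+1}^2\mathbb E\|D_k^+\|^2.$$

Since $M_{p+1}=\frac2pD_{p+1}$, (6) bounds the two subtracted terms together by $6\kappa(\mathcal D+\mathcal D^+)$.

*The term $A_2$.* The vector $M_k$ is determined before $\xi_k$, so $\mathbb E\langle M_k,Z_k\rangle=(1-\alpha_k)\mathbb E\langle M_k,Z_{k-1}\rangle$. Summation by parts, with $Z_p=0$, gives

$$A_2=C_q\mathbb E\langle M_{q+1},Z_q\rangle+\sum(c_k+\alpha_kC_k)\mathbb E\langle M_k,Z_{k-1}\rangle.$$

As $c_k+\alpha_kC_k\le8C/k$, Young's inequality gives

$$A_2\ge-\frac{C_q}2\mathbb E\|M_{q+1}\|^2-\frac{\mathcal M}4-\frac{3C\sigma^2}q-\sum\frac{128C^2\sigma^2}{k^3c_k}.$$

By (6), the last sum is at most $512C\sigma^2/p$. Therefore

$$A_1+A_2\ge\mathcal M/4-6\kappa(\mathcal D+\mathcal D^+)-O(\mathcal N). \tag{8}$$

*The term $A_3$.* This is the contribution of the derivative term. We have

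$$w\langle D_k^+,D_k\rangle\ge\frac w2\big(\|D_k^+\|^2+\|D_k\|^2\big)-\frac{u_k}{16L}\|h_k\|^2,$$

$$w\mathbb E\langle D_k^+,\xi_k\rangle=w\mathbb E\langle h_k,\xi_k\rangle\ge-\frac{u_k}{16L}\mathbb E\|h_k\|^2-\frac{4Lw^2\sigma^2}{u_k},$$

$$w\langle D_k^+,e_k-Z_k\rangle\ge-\frac w4\|D_k^+\|^2-2w\big(\bar e^2+\|Z_k\|^2\big).$$

Since $\sum1/u_k\le1/p$,

$$A_3+\mathcal H/8\ge\mathcal D/2+\mathcal D^+/4-O(\mathcal N). \tag{9}$$

*The term $A_4$.* Split $s_k=\gamma_k\xi_k+r_k$. By orthogonality of martingale differences, the first part contributes $O(\rho\sigma^2\sum u_k\gamma_k^2)=O(\mathcal N)$. For the second part, Cauchy–Schwarz gives $k\|\sum_{j=k}^qr_j\|^2\le\sum_{j=k}^qu_j\|r_j\|^2$. Hence

$$A_4\le2\rho\sum ku_k\mathbb E\|r_k\|^2+O(\mathcal N).$$

The condition $\rho N^2\le4L$ implies $\rho C\le4\kappa^2p^2$ and $\rho N\le2L$. Thus

$$\rho ku_k\lambda_k^2\le\frac{36\rho C^2}{k^3}\le288\kappa^2c_k,\qquad \rho ku_k\gamma_k^2\le2\kappa w.$$

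By (5), $r_k$ is a sum of five vectors. Using also $\sum c_k\le2C$, we obtain

$$A_4\le2880\kappa^2\mathcal M+20\kappa\mathcal D+O(\mathcal N). \tag{10}$$

With $\kappa=1/200$, (8)–(10) show that the right side of (7) is at least $(\mathcal M+\mathcal D)/8-O(\mathcal N)$. Finally, $c_k\ge\kappa w$ and $g_k=M_k+D_k$ give $\mathcal M+\mathcal D\ge\frac{\kappa w}2\sum\mathbb E\|g_k\|^2$. ∎

We next construct the hard function. It combines a chain, which takes many steps to traverse, with a steep quadratic that contains all the noise. A server that amplifies what it has learned about the chain also amplifies this noise, and (1) charges for it.

Fix integers $K\ge\ell\ge15$ and $\chi\in\{0,1\}$, with $K=\ell$ if $\chi=0$. Rescaling $x$ and $f$ preserves $\eta_lL$, $\rho/L$, and the ratios of squared gradients and variances to $L\Delta$. We may therefore assume

$$L=\ell^2,\qquad \Delta=2K.$$

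Let $r=(\ell-1)/(\ell+1)$, and define the $K\times K$ matrix $G_{ij}=r^{|i-j|}/\ell$. It is a section of a Toeplitz operator whose symbol $\frac{1-r^2}{\ell|1-re^{\mathrm i\phi}|^2}$ lies in $[\ell^{-2},1]$. Hence $A=G^{-1}$ satisfies $I\preceq A\preceq LI$. Moreover, $A$ is tridiagonal: $\frac{1-r^2}{\ell}A$ has diagonal $(1,1+r^2,\dots,1+r^2,1)$ and adjacent entries $-r$. Put

$$z_i^\circ=\sum_{j\le0}\frac{r^{i-j}}\ell=\frac{r^i}{1+r},\qquad\text{so that}\qquad Az^\circ=\frac{\ell-1}2(1,0,\dots,0)^\top.$$

Let $\theta(s)=\chi\min\{1,\max\{0,4s\}\}$ and $b=\max\{\sqrt{L\Delta},\delta_l,\delta_g\}$. For $x=(z,y)\in\mathbb R^K\times\mathbb R^{d-K}$, define

$$Q(x)=\frac12(z-z^\circ)^\top A(z-z^\circ)+\frac L2\|y\|^2+\chi K-\sum_{i=1}^K\int_0^{z_i}\theta(s)\,ds,$$

$$F(x)=\frac bL\sqrt{b^2+2LQ(x)},\qquad c(x)=\frac{b^2}{LF(x)},\qquad \Phi(x)=x-\frac{\nabla Q(x)}L.$$

Write $\Pi x=(0,y)$, and introduce the seminorm $|x|_*=\max_i2^{i-1}|z_i|$.

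**Lemma 3.** *We have $Q\ge0$, $0<c\le1$ and $\nabla F=c\nabla Q$. In addition:*

*(a) $F$ is $L$-smooth and $b$-Lipschitz, $F(0)-\inf F\le\Delta$, and $F+3\chi\|\cdot\|^2$ is convex.*

*(b) $\Pi\Phi(x)=0$ and $|\Phi(x)|_*\le3|x|_*+1$.*

*(c) If $\|\nabla F(x)\|^2<2^{-12}\ell$, then $c(x)|x|_*\ge2^{K-7}$.*

**Proof of Lemma 3.** (a) Write $Q=J+P$, where

$$P=\frac\chi2\|z-z^\circ\|^2+\chi K-\sum_i\int_0^{z_i}\theta(s)\,ds.$$

Then $J$ is a nonnegative convex quadratic and $P$ is $3\chi$-smooth. Also $P\ge0$, because the $i$-th integral is at most $\chi(|z_i-z_i^\circ|+\frac12)$. Thus $Q\ge0$, and the statements about $c$ follow.

The function $Q$ is $L$-smooth, so $\|\nabla Q\|^2\le2LQ$ and $\|\nabla F\|\le b$. Further,

$$F(0)-\inf F\le F(0)-b^2/L\le Q(0)\le K+\ell/8\le\Delta.$$

Along any unit-speed line, almost everywhere,

$$F''=c\Big(Q''-\frac{L(Q')^2}{b^2+2LQ}\Big),\qquad |Q'|\le\sqrt{2JJ''}+\sqrt{6\chi P}\le\sqrt{2Q(J''+3\chi)}.$$

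It follows that $-6\chi\le F''\le L$, which completes (a).

(b) The $y$-part of $\Phi$ vanishes, and its $z$-part is $(I-A/L)z+(\theta(z)+Az^\circ)/L$. Since $0\preceq I-A/L\preceq I$, its off-diagonal entries have magnitude at most $1/2$. Tridiagonality gives

$$|\Phi(x)|_*\le\big(1+1+\tfrac14+\tfrac4L\big)|x|_*+1\le3|x|_*+1.$$

(c) From $A\succeq I$ and $\|\theta(z)\|^2\le K$, we get $Q\le\|\nabla Q\|^2+2K$. With $v=\|\nabla Q(x)\|^2$, this gives

$$c(x)^{-2}\le1+Q(x)/K\le3+v/K,\qquad \|\nabla F(x)\|^2\ge\frac v{3+v/K}.$$

The hypothesis therefore forces $v<2^{-10}\ell$ and $c(x)\ge1/2$. Each row of $G$ has squared norm $(G^2)_{ii}\le G_{ii}=1/\ell$. The identity $z=z^\circ+G\theta(z)+G\nabla_zQ$ then yields

$$z_i\ge z_i^\circ+\sum_{j=1}^KG_{ij}\theta(z_j)-\frac1{32}.$$

If $\chi=0$, then $z_K\ge r^\ell/2-1/32\ge1/32$, since $r^\ell\ge1/8$. If $\chi=1$ and $\theta(z_j)=1$ for all $1\le j<i$, then $z_i\ge\frac r{1+r}-\frac1{32}\ge\frac14$, so $\theta(z_i)=1$. Induction gives $z_K\ge1/4$. In both cases $c(x)|x|_*\ge2^{K-7}$. ∎

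**Lemma 4.** *Let $B\ge2b$, and suppose $\rho\ge6L/\ell^2$ if $\chi=1$. Let $\bar\sigma^2>0$ be either (a) $\delta_l^2/(mH)$, or (b) $\delta_g^2/m$ with $n\ge2(mT)^2$. For large $d$, every server rule has a problem satisfying Assumptions 1–4 with*

$$R_T=\Omega\Big(\min\Big\{\frac{L\Delta}{K\ell},\ \frac{K\bar\sigma^2}T\Big\}\Big).$$

**Proof of Lemma 4.** In case (a), take $f_i=F$. Add to each gradient an independent vector $\zeta$, uniform on the sphere of radius $\delta_l$ in the $y$-space.

In case (b), use exact gradients of $f_i=F+\langle\zeta_i,\cdot\rangle$. Here $\zeta_i=\delta_g(o_i-\frac1n\sum_jo_j)$, with $o_1,\dots,o_n$ orthonormal in the $y$-space.

In both cases $f=F$, and Lemma 3(a) gives Assumptions 1–4. Present the problem in coordinates rotated by a Haar-random orthogonal matrix. It suffices to bound the average of $R_T$ over this rotation. All vectors below are written in the original coordinates.

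*Step 1: reduction to a span.* Reveal the rotation only on the broadcast models and replies, as they appear. Each step reveals the image or preimage of a vector determined by earlier data and independent randomness. Conditionally on what has been revealed, the rotation therefore remains a uniform isometry between the two orthogonal complements.

Thus the component of $x_t$ orthogonal to all earlier models and replies, if nonzero, has a uniformly random direction. We generate this direction by projecting an independent vector $\psi_t\sim N(0,I/d)$. Under this coupling,

$$x_t\in\operatorname{span}\{\psi_t,\ x_s,\ \Gamma_{i,s}:s<t,\ i\in S_s\}. \tag{11}$$

*Step 2: one reply.* Let $x^h$ be a client's local iterates in round $s$, and $\zeta^h$ the vector added to $\nabla F$ at step $h$. Then

$$x^{h+1}=\big(1-\eta_lLc(x^h)\big)x^h+\eta_l\big(Lc(x^h)\Phi(x^h)-\zeta^h\big).$$

Unrolling shows that $\Gamma_{i,s}$ lies in the span of $x_s$ and

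$$Y_{i,s}=\frac1H\sum_{h=0}^{H-1}\omega_h\big(Lc(x^h)\Phi(x^h)-\zeta^h\big),\qquad \omega_h=\prod_{h<j<H}\big(1-\eta_lLc(x^j)\big)\in[\tfrac78,1].$$

Each local iterate is within $2b\eta_lH\le b/(4L)$ of $x_s$. Since $F\ge b^2/L$ is $b$-Lipschitz, $c(x^h)\le\frac43c(x_s)$. Lemma 3(b) and $|\zeta^h|_*=0$ also give

$$3|x^h|_*+1\le(1+3\eta_lL)^h(3|x_s|_*+1)\le e^{3/8}(3|x_s|_*+1).$$

With $X_s=c(x_s)|x_s|_*$, we conclude that

$$|Y_{i,s}|_*^2\le4L^2(3X_s+1)^2\le40L^2(1+X_s^2). \tag{12}$$

*Step 3: near-orthogonality.* Consider the vectors $\Pi\psi_t$ together with the $mHT$ vectors $\zeta/\delta_l$ in case (a), or the $mT$ sampled vectors $\zeta_i/\delta_g$ in case (b).

In case (a), their Gram matrix tends to $I$ in probability as $d\to\infty$. In case (b), no client is sampled twice with probability at least $1-\binom T2m^2/n\ge3/4$. On that event, the limit is $I\oplus(I-\mathbf 1\mathbf 1^\top/n)\succeq I/2$. In both cases $|\psi_t|_*\to0$ in probability.

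For large $d$, independently of the server rule, the following therefore hold with probability at least $1/2$:

$$\text{the Gram matrix is}\succeq I/3,\qquad \sum_{t\le T}|\psi_t|_*^2\le40L^2/\bar\sigma^2.$$

We work on this event.

*Step 4: the cost of progress.* By (11) and induction, there are coefficients, depending arbitrarily on the outcome, such that

$$x_t=\sum_{s<t}\sum_{i\in S_s}a_{i,s}Y_{i,s}+\sum_{s\le t}a'_s\psi_s.$$

Since $\Pi\Phi=0$ and $\frac13(\frac78)^2\ge\frac14$,

$$\|\Pi x_t\|^2\ge\frac14\Big(m\bar\sigma^2\sum a_{i,s}^2+\sum(a_s')^2\Big).$$

Cauchy–Schwarz and (12) now give

$$|x_t|_*^2\le4\|\Pi x_t\|^2\Big(\sum\frac{|Y_{i,s}|_*^2}{m\bar\sigma^2}+\sum|\psi_s|_*^2\Big)\le\frac{160L^2\|\Pi x_t\|^2}{\bar\sigma^2}\Big(T+\sum_{s<t}X_s^2\Big).$$

Multiply by $c(x_t)^2$ and use $Lc(x_t)\|\Pi x_t\|\le\|\nabla F(x_t)\|$. The quantity $W_t=T+\sum_{s\le t}X_s^2$ then satisfies

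$$W_t\le\big(1+160\|\nabla F(x_t)\|^2/\bar\sigma^2\big)W_{t-1}.$$

Therefore

$$\frac1T\sum_{t\le T}X_t^2\le\exp\Big(\frac{160}{\bar\sigma^2}\sum_{t\le T}\|\nabla F(x_t)\|^2\Big). \tag{13}$$

If at least half of the rounds have $\|\nabla F(x_t)\|^2\ge2^{-12}\ell$, then

$$\sum_t\|\nabla F(x_t)\|^2\ge2^{-14}\,\frac{TL\Delta}{K\ell}.$$

Otherwise, Lemma 3(c) makes the left side of (13) at least $2^{2K-15}\ge2^K$, so $\sum_t\|\nabla F(x_t)\|^2\ge K\bar\sigma^2/240$. Taking expectations finishes the proof. ∎

**Lemma 5.** *Run the recursion of Theorem 3(ii) on $f(x)=Lx^2/2$ from $x_1=0$, with independent uniform noise $\xi_t=\pm\sigma$. Put*

$$\vartheta_t=1-\prod_{s\le t}(1-\alpha_s),\qquad \Lambda=\sum_{t<T}\lambda_t\vartheta_t.$$

*Then $L\Lambda=O(1+TR_T/\sigma^2)$.*

**Proof of Lemma 5.** We may assume $T\ge2$ and, by rescaling, $L=\sigma=1$. Let $\mu_t=1/\alpha_t$ have slope $\varsigma\in[0,1]$, and note that $\lambda_t\le\mu_t$. Define

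$$V_t=\mathbb Ex_t^2,\qquad W_t=\lambda_t\mu_t\mathbb E\mathbf a_t^2,\qquad Y_t=\mathbb E[x_{t+1}\mathbf a_t],\qquad \mathcal R=\sum_{t\le T}V_t>0.$$

The quadratic forms $E_t(x,a)=\mu_ta^2+xa+x^2/\lambda_t$ are positive definite and non-decreasing in $t$. One iteration consists of three operations.

- It multiplies $a$ by $1-\alpha_t$. Since $a\,\partial_aE_t\le3E_t$, this retains at least the fraction $(1-\alpha_t)^3$ of $E_t$.
- It applies $a'=a+\alpha_tx$ and $x'=x-\lambda_ta'$, which preserves $E_t$.
- It adds the noise, which increases the expectation of $E_t$ by $\alpha_t$.

As $\alpha_t\ge(1-(1-\alpha_t)^3)/3$, induction gives $\mathbb EE_t(x_{t+1},\mathbf a_t)\ge\vartheta_t/3$. Since $\lambda_t|Y_t|\le(W_t+V_{t+1})/2$,

$$\lambda_t\vartheta_t\le\tfrac92(W_t+V_{t+1}). \tag{14}$$

The recursion also gives

$$\mu_tY_t=(\mu_t-1)Y_{t-1}+V_t-W_t,\qquad -2Y_t=\frac{V_{t+1}-V_t}{\lambda_t}+\frac{W_t}{\mu_t}.$$

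Let $J_t=\sum_{s\le t}W_s$. Summing the first identity yields

$$J_t=\sum_{s\le t}V_s-\mu_tY_t-(1-\varsigma)\sum_{s<t}Y_s.$$

The second identity and the monotonicity of $\lambda_t$ give $-2\sum_{s<t}Y_s\le V_t/\lambda_t+J_t$. Hence, for $t<T$,

$$J_t\le2\mathcal R+\frac{V_t}{\lambda_t}+2\sqrt{W_tV_{t+1}\mu_t/\lambda_t}. \tag{15}$$

The indices with $J_t<6\mathcal R$ form an initial segment. By (14), they contribute at most $32\mathcal R$ to $\Lambda$. By (15), every other index satisfies

$$\lambda_t\le\frac{V_t}{2\mathcal R}\qquad\text{or}\qquad\sqrt{\lambda_t/\mu_t}\le\frac{6\sqrt{W_tV_{t+1}}}{J_t}.$$

Indices of the first kind contribute at most $1/2$. Since $\sum_{J_t\ge6\mathcal R}W_t/J_t^2\le1/(3\mathcal R)$, Cauchy–Schwarz bounds the sum of $\sqrt{\lambda_t/\mu_t}$ over the second kind by $4$.

The sequence $\vartheta_t$ is concave with $\vartheta_0=0$, so $\Lambda\ge t\lambda_t\vartheta_t/2$ for $t<T$. Also $\mu_t\vartheta_t=(\mu_t-1)\vartheta_{t-1}+1\le t$ by induction. Together these give $\lambda_t\vartheta_t\le\sqrt{2\Lambda\lambda_t/\mu_t}$. Thus

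$$\Lambda\le32\mathcal R+\tfrac12+4\sqrt{2\Lambda},$$

which proves the claim. ∎

We can now prove the theorems.

**Proof of Theorem 1.** If $\Psi=L\Delta$, then $R_T=\|\nabla f(0)\|^2\le2L\Delta$.

Otherwise $T\ge2$ and $\sigma^2/T<L\Delta$, so $\Psi\ge\sigma^2/T$. It follows that

$$2\le N\le p\le T,\qquad \rho N^2\le4L,\qquad N^2\le q\le2T.$$

Complete the last stage for the purpose of the analysis. The number of stages, multiplied by $q$, is at most $2(T+q)\le6T$. By Lemma 1, we may take $\bar e^2=4N^2\omega^2\le8L\Delta/T$. Summing Lemma 2 over the stages telescopes the function values and gives

$$R_T=O\Big(\frac{L\Delta p}{NT}+\frac{\sigma^2}p+\frac{L\Delta}T\Big).$$

The last two terms are at most $\Psi$, and so is the first when $p=2$. If $p>2$, then $p\le2\sigma^2/\Psi$ and

$$\frac{L\Delta p}{NT}\le2\Big(\frac{L\Delta}T+\frac{L\Delta p^2}{T^2}+\frac{\sqrt{L\rho}\,\Delta p}T\Big)\le14\Psi.$$

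The last inequality uses $\Psi^3\ge L\Delta\sigma^4/T^2$ and $\Psi^2\ge\sqrt{L\rho}\,\Delta\sigma^2/T$. ∎

For $0<g\le\sqrt{L\Delta}$, let $\varphi_g$ be a function whose derivative is $L(x-\Delta/g)$ clipped to $[-g,g]$. It is convex and $L$-smooth, with $\varphi_g(0)-\inf\varphi_g\le\Delta$ and $|\varphi_g'(0)|=g$.

**Proof of Theorem 2.** Give every client the function $\varphi_{\sqrt{L\Delta}}$ of the first coordinate, without noise. The first round alone gives $R_T\ge L\Delta/T$.

Let $\bar\sigma^2>0$ be as in Lemma 4, and put $\tau=TL\Delta/\bar\sigma^2$. That lemma gives

$$R_T=\Omega\big(L\Delta\min\{1/(K\ell),\,K/\tau\}\big).$$

Taking $\chi=0$ and $K=\ell=\max\{15,\lceil\tau^{1/3}\rceil\}$ yields $\Omega(L\Delta\min\{1,\tau^{-2/3}\})$.

For $\rho>0$, let $\ell=\lceil15\sqrt{L/\rho}\rceil$. The last term of (4), at $s=\bar\sigma^2$, has order $L\Delta/\sqrt{\tau\ell}$. If $\tau<\ell^3$, this is at most $L\Delta\tau^{-2/3}$ and is already covered. If $\tau\ge\ell^3$, it follows from Lemma 4 with $\chi=1$ and $K=\lceil\sqrt{\tau/\ell}\rceil$.

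The worst of these problems gives $\Omega(\Psi(\bar\sigma^2))$. Case (a) proves the first claim and the case $m=n$. When $n\ge2(mT)^2$, use the larger of the two values of $\bar\sigma^2$, which is at least $\sigma^2/2$. ∎

**Proof of Theorem 3.** (i) Take $f(x)=L(x-a)^2/2$ with $La^2/2=\Delta$, and uniform noise $\xi_t=\pm\sigma$. Linearity and time invariance give $Lx_t=\sum_{s<t}\pi_{t-s}(La-\xi_s)$ for a deterministic sequence $(\pi_j)_{j\ge1}$. Hence

$$\mathbb Ef'(x_t)^2=2L\Delta\Big(1-\sum_{j<t}\pi_j\Big)^2+\sigma^2\sum_{j<t}\pi_j^2.$$

Let $j_0$ be the first index, possibly infinite, with $\pi_1+\dots+\pi_{j_0}\ge1/2$. Each round $t\le j_0$ costs at least $L\Delta/2$, and each later round at least $\sigma^2/(4j_0)$. If $j_0\ge T/2$, then $R_T\ge L\Delta/4$. Otherwise,

$$R_T\ge\frac{j_0L\Delta}{2T}+\frac{\sigma^2}{8j_0}\ge\frac12\sqrt{\frac{L\Delta\sigma^2}T}.$$

(ii) Run the recursion without noise on $\varphi_g$, with $g^2=L\Delta/(2+2L\Lambda)$. The derivative equals $-g$ for $x\le\Delta/(2g)$. By induction, $\mathbf a_t=-g\vartheta_t$ and $x_t\le g\Lambda\le\Delta/(2g)$ for all $t\le T$. Thus $R_T=g^2$.

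Let $R$ be the larger of this value and the value of $R_T$ in Lemma 5. That lemma gives

$$R=\Omega\Big(\frac{L\Delta}{1+TR/\sigma^2}\Big),$$

and the claim follows. ∎

## 6. Conclusions

Under the conditions of Theorem 2, the time-averaged squared gradient norm has optimal order $\Psi(\sigma^2)$, and FedDA attains it once its gains are scheduled. Its original full-participation rate is optimal for general smooth objectives. The exponent improves to $2/3$ for convex objectives, and the leading coefficient improves by $(\rho/L)^{1/4}$ in between.

The results are theoretical, and their constants are not optimized. The schedule needs the horizon and the problem constants. Local steps serve only to reduce variance, and the adaptive normalization is handled as a perturbation. We do not determine the optimal rate for larger local learning rates, in fixed dimension, or for the heterogeneity term with a moderate client population.

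## References

1. McMahan, B.; Moore, E.; Ramage, D.; Hampson, S.; Agüera y Arcas, B. Communication-efficient learning of deep networks from decentralized data. *AISTATS*, 2017.
2. Reddi, S.; Charles, Z.; Zaheer, M.; et al. Adaptive federated optimization. *ICLR*, 2021.
3. Wang, Y.; Lin, L.; Chen, J. Communication-efficient adaptive federated learning. *ICML*, 2022.
4. Gao, H.; Wu, Q.; Cao, H.; Zhao, X.; Zhu, J.; Zhang, M. A derivative-incorporated adaptive gradient method for federated learning. *Mathematics* 2023, 11.
5. An, W.; Wang, H.; Sun, Q.; Xu, J.; Dai, Q.; Zhang, L. A PID controller approach for stochastic optimization of deep networks. *CVPR*, 2018.
6. Ghadimi, S.; Lan, G. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM J. Optim.* 2013, 23.
7. Hazan, E.; Singh, K.; Zhang, C. Efficient regret minimization in non-convex games. *ICML*, 2017.
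8. Arjevani, Y.; Carmon, Y.; Duchi, J.C.; Foster, D.J.; Srebro, N.; Woodworth, B. Lower bounds for non-convex stochastic optimization. *Math. Program.* 2023, 199.
9. Drori, Y.; Shamir, O. The complexity of finding stationary points with stochastic gradient descent. *ICML*, 2020; arXiv:1910.01845.
10. Allen-Zhu, Z. How to make the gradients small stochastically: Even faster convex and nonconvex SGD. *NeurIPS*, 2018.
11. Foster, D.J.; Sekhari, A.; Shamir, O.; Srebro, N.; Sridharan, K.; Woodworth, B. The complexity of making the gradient small in stochastic convex optimization. *COLT*, 2019; arXiv:1902.04686.
12. Kim, D.; Fessler, J.A. Optimizing the efficiency of first-order methods for decreasing the gradient of smooth convex functions. *J. Optim. Theory Appl.* 2021, 188.
13. Zhou, K.; Tian, L.; So, A.M.-C.; Cheng, J. Practical schemes for finding near-stationary points of convex finite-sums. *AISTATS*, 2022.
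14. Shi, B.; Du, S.S.; Jordan, M.I.; Su, W.J. Understanding the acceleration phenomenon via high-resolution differential equations. *Math. Program.* 2022, 195.
15. Vaswani, S.; Bach, F.; Schmidt, M. Fast and faster convergence of SGD for over-parameterized models and an accelerated perceptron. *AISTATS*, 2019.
16. Mohammadi, H.; Razaviyayn, M.; Jovanović, M.R. Tradeoffs between convergence rate and noise amplification for momentum-based accelerated optimization algorithms. arXiv:2209.11920.
17. Carmon, Y.; Duchi, J.C.; Hinder, O.; Sidford, A. Lower bounds for finding stationary points II: First-order methods. *Math. Program.* 2021, 185.
18. Simchowitz, M.; El Alaoui, A.; Recht, B. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. *STOC*, 2018.
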